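\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ht}{\tilde{\mathcal H}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A one-dimensional proof of the null limit law of the Hankel two-sample test
for positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luki\'c and Milo\v sevi\'c proposed a two-sample test for random positive definite matrices
and showed that, under the null hypothesis, its scaled statistic converges in law to the
squared norm of a Gaussian process. We give a short proof of their theorem that invokes no
central limit theorem, tightness criterion or spectral decomposition. The Laplace transform
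of the statistic is an average of characteristic functions of real-valued sums, and a scalar
Taylor estimate handles all of these at once. The proof gives an explicit error bound and
needs no assumption on the ratio of the sample sizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Samples of covariance matrices are common in finance and imaging, and integral transforms
offer a convenient way to compare their distributions. Baringhaus and Kolbe \cite{BK} used
Hankel transforms for the two-sample problem on the half-line, and Hadjicosta and Richards
\cite{HR} used Hankel transforms of matrix argument to test the fit of a Wishart law.
Luki\'c and Milo\v sevi\'c \cite{LM} then constructed a matrix two-sample test. Their main
result, \cite[Theorem 3]{LM}, identifies its limiting null distribution. Later tests are
based on Laplace transforms \cite{L} and on Wishart kernel density estimators \cite{O}.

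The proof in \cite{LM}, modelled on \cite{A}, rests on the weak convergence of two empirical
processes, that is, on the central limit theorem in Hilbert space \cite[Theorem 2.7]{B}. The
work lies in that theorem. Its usual proof combines the multivariate central limit theorem,
a uniform bound on the remaining coordinates, and a tightness or approximation argument. A
second route to such limits diagonalizes the kernel of the statistic and truncates the
expansion \cite[Theorem 12]{G}. A third, the closest to ours, is Lindeberg's method in Hilbert
space \cite{KK,GL}, which replaces the summands one at a time by Gaussian elements and
expands a smooth functional in Fr\'echet derivatives.

We instead write $e^{-\|f\|^2/2}$ as a Gaussian average of $e^{i\ip{G}{f}}$, after which the
problem concerns real random variables only. This identity is classical \cite{S}. It is known
in physics as the Hubbard--Stratonovich transformation, and it enters the standard proof of
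the Minlos--Sazonov theorem. Linearization of a squared norm is also familiar from the much
finer theory of Gaussian approximation on balls in Hilbert space; see \cite{Y,NC}. The scalar
estimate that we combine with it is Lyapunov's. Neither ingredient is new. Our contribution is
the observation that together they give the whole theorem.

We now fix the notation. All matrices are real and $m\times m$. We write $X'$ for the
transpose, $X>0$ when $X$ is symmetric positive definite, and $\etr(X)=\exp(\tr X)$. Fix a
real $\nu>\frac12(m-2)$, and let $J_\nu=\Gamma_m(\nu+\frac12(m+1))A_\nu$, where $\Gamma_m$ is
the multivariate gamma function and $A_\nu$ is Herz's Bessel function, which depends only on
the eigenvalues of its argument. The standard Wishart probability measure is
\[
 dW(T)=\frac{(\det T)^\nu\etr(-T)}{\Gamma_m(\nu+\frac12(m+1))}\,dT,\qquad T>0 .
\]
We use two formulas of Herz \cite[Eqs.~(3.6$'$), (2.5)]{H}; see also
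\cite[Eqs.~(2.12), (2.14)]{HR}. For any matrix $B$ and any $M>0$,
\begin{equation}\label{eq:herz}
 J_\nu(B'B)=E\cos\bigl(2\tr(B'Q)\bigr),\qquad \int_{R>0}J_\nu(MR)\,dW(R)=\etr(-M),
\end{equation}
where $Q$ has density proportional to $\det(I_m-Q'Q)^{\nu-m/2}$ on $\{Q'Q<I_m\}$.

\begin{definition}[\cite{HR}]
Let $dH$ be the Haar probability measure on the orthogonal group $\mathcal O(m)$, and put
\[
 J_\nu(T,X)=\int_{\mathcal O(m)}J_\nu(TH'XH)\,dH,\qquad T>0,\ X>0 .
\]
The orthogonally invariant Hankel transform of a random matrix $X>0$ is
$\Ht_{X,\nu}(T)=E\,J_\nu(T,X)$.
\end{definition}

The first formula in \eqref{eq:herz}, with $B=X^{1/2}HT^{1/2}$, shows that $J_\nu(T,X)$ is
real and continuous and that
\begin{equation}\label{eq:bounded}
 |J_\nu(T,X)|\le1 .
\end{equation}
By the invariance of $dH$, it depends on $X$ only through the vector $\lambda(X)$ of ordered
eigenvalues.

In \cite{LM}, $X$ and $Y$ are called \emph{orthogonally equivalent in distribution} when
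$X\overset d=P'YP$ for some orthogonal $P$. This clearly implies
$\lambda(X)\overset d=\lambda(Y)$, which is all that our proof uses. The next result is
therefore not needed for the theorem as stated in \cite{LM}. We include it to cover the null
hypothesis in its wider formulation, as equality of transforms. The argument is that of
\cite[Theorems 2.6 and 2.13]{HR}.

\begin{theorem}\label{thm:unique}
Random matrices $X>0$ and $Y>0$ satisfy $\Ht_{X,\nu}=\Ht_{Y,\nu}$ if and only if
$\lambda(X)\overset d=\lambda(Y)$.
\end{theorem}

\begin{proof}
The law of $\lambda(X)$ determines $\Ht_{X,\nu}$, since $J_\nu(T,X)$ is a function of $T$ and
$\lambda(X)$. Conversely, let $X^\circ=H'XH$, with $H$ Haar distributed and independent of
$X$. For $S>0$, Fubini's theorem and \eqref{eq:herz} give
\[
 \int_{R>0}\Ht_{X,\nu}(S^{1/2}RS^{1/2})\,dW(R)
 =E\int_{R>0}J_\nu(S^{1/2}X^\circ S^{1/2}R)\,dW(R)=E\etr(-SX^\circ).
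\]
Thus $\Ht_{X,\nu}$ determines the Laplace transform of $X^\circ$ on an open set, hence the
law of $X^\circ$, and hence the law of $\lambda(X^\circ)=\lambda(X)$.
\end{proof}

For $m\ge2$ this condition is strictly weaker than orthogonal equivalence with a fixed $P$.
Indeed, let $X$ be a Wishart matrix whose mean is not a multiple of $I_m$, and let
$Y=X^\circ$. The transforms agree, but $E(P'YP)$ is a multiple of $I_m$ for every orthogonal
$P$. The ``only if'' part of \cite[Theorem 2]{LM} should accordingly be read in the sense of
Theorem~\ref{thm:unique}.

Our aim is a complete and elementary proof of \cite[Theorem 3]{LM}. Section~\ref{sec:stat}
recalls the statistic and rewrites it in terms of a single weighted sum.
Section~\ref{sec:asym} proves the limit theorem, including the existence of the limiting
process.

\section{Test statistic}\label{sec:stat}

Let $X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2}$ be independent random positive definite matrices,
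and put $N=n_1+n_2$ and $n=\min(n_1,n_2)$. The statistic of \cite{LM} is
\[
 I_{n_1,n_2}=\int_{T>0}\Bigl(\frac1{n_1}\sum_{j=1}^{n_1}J_\nu(T,X_j)
 -\frac1{n_2}\sum_{j=1}^{n_2}J_\nu(T,Y_j)\Bigr)^2dW(T).
\]
We work under the hypothesis
\[
 H_0:\quad \text{every $\lambda(X_j)$ and every $\lambda(Y_j)$ has the law of $\lambda(X)$,}
\]
where $X>0$ is a fixed random matrix, whose transform we denote by $\Ht_\nu$. This holds when
the observations are orthogonally equivalent in distribution to $X$. By
Theorem~\ref{thm:unique}, it holds exactly when they all have the transform $\Ht_\nu$.

Put $\xi(T)=J_\nu(T,X)-\Ht_\nu(T)$, and define $\xi_1,\dots,\xi_N$ in the same way from the
pooled list $X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2}$. Under $H_0$ these are independent copies
of the centered process $\xi$. Let
\[
 a_k=\sqrt{\frac{n_2}{Nn_1}}\quad(k\le n_1),\qquad
 a_k=-\sqrt{\frac{n_1}{Nn_2}}\quad(k>n_1),\qquad V=\sum_{k=1}^Na_k\xi_k .
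\]
The weights sum to zero, so the centering cancels in $V$, and we have
\begin{equation}\label{eq:sum}
 \frac{n_1n_2}{N}I_{n_1,n_2}=\int_{T>0}V(T)^2\,dW(T),\qquad
 \sum_{k=1}^Na_k^2=1,\qquad \max_k|a_k|\le\frac1{\sqrt n}.
\end{equation}

\section{Asymptotic properties of the test}\label{sec:asym}

Let $L^2$ be the real separable Hilbert space $L^2(W)$, with inner product
$\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. By \eqref{eq:bounded} and dominated convergence,
$x\mapsto J_\nu(\cdot,x)$ is a continuous map into $L^2$, so $\xi$ is a random element of
$L^2$. Also by \eqref{eq:bounded}, $|\xi(T)|\le2$ and $E\,\xi(T)^2\le1$. Hence
\begin{equation}\label{eq:moment}
 E\|\xi\|^3\le2E\|\xi\|^2\le2 .
\end{equation}
The covariance kernel of $\xi$ is
\begin{equation}\label{eq:rho}
 \rho(S,T)=E[J_\nu(S,X)J_\nu(T,X)]-\Ht_\nu(S)\Ht_\nu(T).
\end{equation}
As usual, a centered Gaussian process on $L^2$ with kernel $\rho$ is a random element $\cZ$
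of $L^2$ such that, for every $f\in L^2$, the variable $\ip f\cZ$ is normal with mean zero and
variance
\[
 \iint\rho(S,T)f(S)f(T)\,dW(S)\,dW(T)=E\ip f\xi^2 .
\]
To construct one, take an orthonormal basis $(u_k)$ of the real functions that are square
integrable for the law of $X$, and put $c_k(T)=E[\xi(T)u_k(X)]$. Parseval's identity and
Fubini's theorem give $\sum_k\|c_k\|^2=E\|\xi\|^2\le1$ and
$\sum_k\ip f{c_k}^2=E\ip f\xi^2$. So, for independent standard normal variables $\gamma_k$,
the series $\cZ=\sum_k\gamma_kc_k$ converges in mean square and has the required property.

We can now state the limit theorem. The case $n_1/N\to\eta\in(0,1)$ of its last assertion
contains \cite[Theorem 3]{LM}.

\begin{theorem}\label{thm:main}
Assume $H_0$, and let $\cZ$ be a centered Gaussian process on $L^2$ with covariance kernel
\eqref{eq:rho}. For all $n_1,n_2\ge1$ and $t\ge0$,
\begin{equation}\label{eq:main}
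 \Bigl|E\exp\Bigl(-\frac{t^2}2\,\frac{n_1n_2}{N}I_{n_1,n_2}\Bigr)
 -E\exp\Bigl(-\frac{t^2}2\|\cZ\|^2\Bigr)\Bigr|\le\frac{2t^3}{\sqrt{\min(n_1,n_2)}} .
\end{equation}
Consequently, as $n_1,n_2\to\infty$ in any manner,
\[
 \frac{n_1n_2}{N}I_{n_1,n_2}\xrightarrow{D}\|\cZ\|^2 .
\]
\end{theorem}

\begin{proof}
\emph{A fixed direction.} Fix $f\in L^2$, and put $U=\ip f\xi$ and $\sigma^2=EU^2$. Since
$EU=0$, Taylor's formula gives, for real $a$,
\begin{align*}
 \bigl|Ee^{iaU}-1+\tfrac12a^2\sigma^2\bigr|&\le\tfrac16|a|^3E|U|^3,\\
 \bigl|e^{-a^2\sigma^2/2}-1+\tfrac12a^2\sigma^2\bigr|
 &\le\min\bigl(\tfrac12a^2\sigma^2,\tfrac18a^4\sigma^4\bigr)
 \le\tfrac14|a|^3\sigma^3\le\tfrac14|a|^3E|U|^3 .
\end{align*}
For complex numbers of modulus at most one, $|\prod z_k-\prod w_k|\le\sum|z_k-w_k|$.
Independence and \eqref{eq:sum} therefore give
\begin{equation}\label{eq:scalar}
 \bigl|Ee^{i\ip fV}-Ee^{i\ip f\cZ}\bigr|
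 =\Bigl|\prod_{k=1}^NEe^{ia_kU}-\prod_{k=1}^Ne^{-a_k^2\sigma^2/2}\Bigr|
 \le\frac{E|U|^3}{2}\sum_{k=1}^N|a_k|^3\le\frac{E|\ip f\xi|^3}{2\sqrt n}.
\end{equation}

\emph{A random direction.} Let $(e_j)$ be any orthonormal basis of $L^2$, and write
$\|h\|_d^2=\sum_{j\le d}\ip{e_j}h^2$. Let $G=t\sum_{j\le d}g_je_j$, where the $g_j$ are
independent standard normal variables, independent of everything else. For fixed $h\in L^2$,
the variable $\ip Gh$ is centered normal with variance $t^2\|h\|_d^2$. Since
$E|g_1|^3=\sqrt{8/\pi}<2$,
\[
 Ee^{i\ip Gh}=e^{-t^2\|h\|_d^2/2},\qquad E|\ip Gh|^3\le2t^3\|h\|^3 .
\]
Integrate \eqref{eq:scalar} over $f$ with respect to the law of $G$. Fubini's theorem and
\eqref{eq:moment} yield
\[
 \bigl|Ee^{-t^2\|V\|_d^2/2}-Ee^{-t^2\|\cZ\|_d^2/2}\bigr|
 \le\frac{t^3E\|\xi\|^3}{\sqrt n}\le\frac{2t^3}{\sqrt n}.
\]
Let $d\to\infty$, keeping $n_1$ and $n_2$ fixed. Since $\|h\|_d\to\|h\|$ for every $h$,
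bounded convergence and \eqref{eq:sum} give \eqref{eq:main}.

Finally, \eqref{eq:main} with $t^2=2,4,6,\dots$ shows that all moments of $e^{-\|V\|^2}$
converge to those of $e^{-\|\cZ\|^2}$ as $n\to\infty$. These variables lie in $(0,1]$, so
$e^{-\|V\|^2}\xrightarrow{D}e^{-\|\cZ\|^2}$ by the Weierstrass approximation theorem.
Applying $-\log$, which is continuous on $(0,1]$, completes the proof.
\end{proof}

The limit in $d$ is taken at fixed sample sizes, so no limits are interchanged and the
coordinates beyond $d$ never have to be estimated. The two samples enter only through
$\sum_k|a_k|^3$, which is why $n_1/N$ need not converge. Note that \eqref{eq:main} compares
Laplace transforms; we do not claim the same rate for distribution functions.

\section*{Conclusion}

The null limit law of the Luki\'c--Milo\v sevi\'c statistic follows from one scalar
inequality, \eqref{eq:scalar}, averaged over a Gaussian direction. The resulting bound does
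not depend on the matrix dimension, the order $\nu$ or the distribution of the data, and it
allows arbitrarily unbalanced samples. The proof of Theorem~\ref{thm:main} uses only that the
$\xi_k$ are independent, identically distributed and centered, with $E\|\xi\|^3<\infty$. It
therefore applies equally to other two-sample statistics built from a bounded transform and a
probability weight, such as the Laplace transform statistic of \cite{L} when the two samples
have the same law.

\end{document}
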